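# Nonparametric estimation of continuous mixtures from panels of any length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the distribution of a $d$-dimensional latent type can be estimated from $N$ individuals with $T\ge3$ conditionally i.i.d. measurements each, when the component distributions are unknown. The type is normalized as a conditional mean. The components satisfy moment and Lipschitz conditions, and a completeness condition of polynomial degree $a>1+d/2$. If this class is wide enough around one regular reference model, the minimax Wasserstein risk is
$$N^{-1/\max(2,d)}+\min\Big\{T^{-1/2},\ \big(NT^{3+d/2}\big)^{-1/(4a+2)}\Big\},$$
uniformly in $T$ and up to an arbitrarily small power of $N$. We obtain the corresponding rates for smooth mixing densities and for known components. The estimator solves linear programs built from trivariate moments.

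**Keywords:** continuous mixture, ill-posed inverse problem, minimax rate, panel data, repeated measurements.

## Introduction

Repeated measurements reveal unobserved heterogeneity without a parametric model for the outcome. Building on Hall and Zhou (2003), Bonhomme, Jochmans and Robin (2013), henceforth BJR, showed that three measurements and a rank condition deliver the proportions of finitely many types at the parametric rate. They left continuous heterogeneity open, pointing out that it is ill posed.

Two literatures address continuous types. One fixes $T$ and uses completeness to diagonalize an operator, following Hu and Schennach (2008). The other lets $T$ grow, estimates each type by a time average, and then clusters or corrects for bias; see Bonhomme et al. (2022), Okui and Yanagi (2020), and Jochmans and Weidner (2024). To our knowledge, neither says what is attainable with a given $N$ and $T$.

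In this paper we answer that question for the mixing distribution, under Assumptions 1–3 below. The rate displayed in the abstract has three consequences.

1. In short panels the effective sample size is $NT^{3+d/2}$. With a scalar type, doubling $T$ changes the rate as much as multiplying $N$ by about eleven.
2. Time averages can remain suboptimal in quite long panels. With a scalar type and errors as smooth as the Laplace distribution, their rate $T^{-1/2}$ can be beaten until $T$ reaches $N^{2/3}$.
3. There is typically a range of panel lengths over which the optimal exponent is that of $T^{-1/2}$, whatever $N$ is. Beyond that range, the exponent is the one available when the types are observed.

The upper bound replaces the diagonalization of BJR by a linear system in similar moment matrices, solved among individuals with similar time averages. The lower bound changes the mixing density on a small cube and rotates the components there. The rotation leaves all bivariate distributions exactly unchanged.

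Several rate results are closely related. For known additive errors and one measurement, see Fan (1991) and Dedecker et al. (2015). Tian et al. (2017) and Vinayak et al. (2019) study $N$ and $T$ jointly for binomial mixtures, where the components are known and completeness fails; our intermediate range resembles their $(T\log N)^{-1/2}$ regime. Wei and Nguyen (2022) and Fan et al. (2026) let both dimensions grow in models built from finitely many components.

Section 1 sets out the model and identifies the mixing distribution. Section 2 constructs the estimators, Section 3 states the rates, and Section 4 gives examples. The remaining proofs are in three appendices.

## 1. Identification

Let $x$ have distribution $Q$ on $\mathcal X\equiv[-1,1]^d$. Given $x$, the measurements $y_1,\dots,y_T$ are i.i.d. with unknown distribution $F_x$. We are given an $\mathbb R^d$-valued function $h$ and a system of functions $\chi_0=1,\chi_1,\chi_2,\dots$. The generalized Fourier coefficients of the components are
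$$b_j(x)\equiv\mathbb E[\chi_j(y)\mid x].$$

Fix $a>1+d/2$, an integer $\mu>a+d/2+1$, a number $\kappa\in(0,1/d]$, and a constant $L$. The symbols $c$ and $C$ denote positive constants. They depend only on fixed parameters, and never on $N$, $T$, or a bandwidth.

**ASSUMPTION 1 (NORMALIZATION AND CONTINUITY).** *For all $j$ and all $x,x'$ in the support of $Q$,*
$$\mathbb E[h(y)\mid x]=x,\quad \mathbb E[e^{|h(y)|/L}\mid x]\le L,\quad \mathbb E[\chi_j(y)^2\mid x]\le L^2,\quad |b_j(x)-b_j(x')|\le L|x-x'|.$$

With $h(y)=y$, the type is the permanent component of the outcome. The distribution of the transitory component may depend on it.

An *$r$-bump* is a $C^\mu$ function $\phi$ that is supported in a ball of radius $r$ and satisfies $\|\partial^\beta\phi\|_\infty\le r^{-|\beta|}$ for $|\beta|\le\mu$. A summable sequence $g$ *represents* $\phi$ if $\sum_jg_jb_j=\phi$ on the support of $Q$.

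**ASSUMPTION 2 (COMPLETENESS).** *For each $r\in(0,1]$, every $r$-bump is represented by a sequence $g$ with*
$$\sum_j|g_j|(1+rj^\kappa)\le L\,r^{d/2-a}.$$

An $r$-bump has $L^2$ norm of order at most $r^{d/2}$, so $a$ measures the degree of ill-posedness. The term $rj^\kappa$ serves only to truncate the series. A finite mixture with distinct conditional means of $h$ that meets the rank condition of BJR satisfies Assumption 2 for some $L$. Representers of this kind appear in Bonhomme (2012) and Miao et al. (2018). Here they are unknown, because $F_x$ is.

For a point $z$ and a scale $\eta>0$, define
$$D(x)\equiv\begin{pmatrix}\eta&(x-z)'\\x-z&-\eta \mathrm I_d\end{pmatrix},\qquad \psi(x)\equiv\frac1{\eta^2+|x-z|^2}\begin{pmatrix}\eta\\x-z\end{pmatrix}.$$
The matrix $D$ is symmetric and affine in $x$, and $D\psi=e_0$, the first unit vector of $\mathbb R^{d+1}$. Loring (2015) uses similar matrices to locate joint spectra. Write $\psi_0$ for the first coordinate of $\psi$, and let $S(z,\eta)\equiv\mathbb E[\psi_0(x)]$.

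**LEMMA 1.** *Let Assumption 2 hold, and let $z$ and $\eta$ range over bounded sets. Each coordinate of $\psi$ is represented by a sequence $g$ with $\sum_j|g_j|(1+\eta j^\kappa)\le C\eta^{d/2-a-1}$.*

*Proof.* We have $|\partial^\beta\psi(x)|\le C(\eta+|x-z|)^{-1-|\beta|}$. Take a smooth dyadic partition of unity around $z$. On $\mathcal X$, each coordinate of $\psi$ becomes a sum of one $r$-bump of weight at most $C/r$ for each $r=2^i\eta\le1$, and of boundedly many $1$-bumps of bounded weight. Apply Assumption 2 and sum the geometric series. □

The distribution of three measurements reveals the infinite arrays
$$A\equiv\mathbb E\big[D(h(y_3))\otimes\chi(y_1)\chi(y_2)'\big],\qquad \bar a\equiv e_0\otimes\mathbb E[\chi(y_1)].$$
The blocks of $A$ are counterparts of the matrices $A_*$ and $A_j$ in BJR.

**THEOREM 1 (IDENTIFICATION).** *Let Assumptions 1–2 hold. The system $Ag=\bar a$ has a summable solution, and every summable solution satisfies $\bar a'g=S(z,\eta)$. These numbers determine $Q$.*

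*Proof.* Conditional independence gives $A=\mathbb E[D(x)\otimes b(x)b(x)']$, which is symmetric with bounded entries. Stack the sequences of Lemma 1 into $g^*$. Then $Ag^*=\mathbb E[D\psi\otimes b]=\bar a$. For any summable solution $g$,
$$\bar a'g=g^{*\prime}Ag=g^{*\prime}\bar a=S(z,\eta).$$

To recover $Q$, fix an integer $M>d$. Let $k_0$ be the probability density proportional to $\prod_{i=1}^M(i^2+|u|^2)^{-1}$. Choose $t_1,\dots,t_M$ so that $\sum_lt_ll^p=1\{p=0\}$ for $p=0,\dots,M-1$, and put
$$k(u)\equiv\sum_{l=1}^Mt_l\,l^{-d}k_0(u/l),\qquad k_\eta(u)\equiv\eta^{-d}k(u/\eta).$$
The kernel $k$ is even and integrates to one. Its moments of orders $1,\dots,M-1$ vanish, and $\int|u|^M|k(u)|\,du<\infty$. Partial fractions give constants $c_i$ such that
$$(k_\eta*Q)(z)=\eta^{1-d}\sum_{i=1}^{M^2}c_i\,S(z,i\eta).\tag{1.1}$$
The left side converges weakly to $Q$ as $\eta\to0$. □

That completeness yields identification is the insight of Hu and Schennach (2008). The benefit of Theorem 1 is that it is linear and involves no eigenvalue gaps.

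## 2. Estimation

We observe $N\ge3$ independent individuals. Let $\ell\equiv\log N$ and $\mathcal Z\equiv[-2,2]^d$. We first estimate $k_\eta*Q$ on $\mathcal Z$, by one of two methods according to the scale $\eta$.

### 2.1. Fine scales

Fix $z\in\mathcal Z$ and a radius $\tau\ge\ell^2T^{-1/2}$. Set $J\equiv\lceil N^{2/\kappa}\rceil$.

*Selection.* Split each individual's measurements into four blocks of length $\lfloor T/4\rfloor$. Bars with superscripts denote block averages. Retain the individuals with $|\bar h^{(4)}-z|\le2\tau$, and let $\widehat\pi$ be the fraction retained. If $T=3$, use three blocks of length one and retain everyone.

*Differencing.* Arrange the retained individuals into $n\equiv\lfloor N\widehat\pi/3\rfloor$ disjoint triples $(i,i',i'')$. For each triple set $u_0=v_0=1$ and, for $1\le j\le J$,
$$u_j\equiv\frac{\bar\chi^{(1)}_{j,i}-\bar\chi^{(1)}_{j,i'}}{\tau},\qquad v_j\equiv\frac{\bar\chi^{(2)}_{j,i}-\bar\chi^{(2)}_{j,i''}}{\tau}.$$
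Divide the triples into $\lceil\ell^2\rceil$ groups of equal size, discarding any remainder. Average $D(\bar h_i^{(3)})\otimes uv'$ within each group, and let $\widehat A$ be the entrywise median of these averages.

*Linear program.* With $e$ the first unit vector, compute
$$\widehat\gamma\in\arg\min_\gamma\ \|\widehat A\gamma-e\|_\infty+\frac{\tau\ell}{\sqrt n}\|\gamma\|_1,\qquad \widehat S(z,\eta)\equiv e'\widehat\gamma.\tag{2.1}$$
This is a penalized version of the selectors of Candès and Tao (2007) and Rosenbaum and Tsybakov (2010).

Following (1.1), let $\widehat\theta$ be $\eta^{1-d}\sum_ic_i\widehat S(z,i\eta)$, truncated at $\pm\|k_\eta\|_\infty$. Set $\widehat\theta=0$ if $n<\lceil\ell^2\rceil$. The estimator is
$$\widehat q_\eta(z)\equiv\widehat\pi\,\widehat\theta.$$

### 2.2. Coarse scales

When $\eta$ is well above $T^{-1/2}$, time averages suffice. Split the measurements into $M$ blocks of length $\lfloor T/M\rfloor$, with averages $\bar h_0,\dots,\bar h_{M-1}$. Let $\widetilde q_\eta(z)$ be the cross-sectional mean of
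$$\sum_{m=0}^{M-1}\frac1{m!}\nabla^mk_\eta(\bar h_0-z)\big[\bar h_1-\bar h_0,\dots,\bar h_m-\bar h_0\big].\tag{2.2}$$
Split-sample Taylor corrections of this form are used by Koltchinskii and Li (2023).

### 2.3. The mixing distribution

Fix a small $\varepsilon>0$ and take $M\ge1/\varepsilon$. Let $\overline q_r$ be $\widehat q_r$, computed with $\tau=\ell^2N^{2\varepsilon}T^{-1/2}$, if $r<N^\varepsilon T^{-1/2}$. Otherwise let it be $\widetilde q_r$.

A mixing density is estimated by $\overline q_\eta$. For an unrestricted $Q$, put $r_i\equiv\eta^{i/M}$ and let $\widehat Q$ minimize
$$\sum_{i=1}^Mr_{i-1}\int_{\mathcal Z}\big|k_{r_i}*Q'-\overline q_{r_i}\big|\tag{2.3}$$
over probability measures $Q'$ on $\mathcal X$. The bandwidth $\eta$ is specified in (C.2).

## 3. Rates of convergence

Let $\mathcal M_0$ contain all models that satisfy Assumptions 1–2. In this class $Q$ may be discrete, continuous, or neither. For $s>0$, let $\mathcal M_s$ be the subclass in which $Q$ has a density $q$ whose Hölder norm of order $s$ on $\mathbb R^d$ is at most $L$. The minimax risks are
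$$\mathcal R_0\equiv\inf_{\widehat Q}\sup_{\mathcal M_0}\mathbb E\,W_1(\widehat Q,Q),\qquad \mathcal R_s\equiv\inf_{\widehat q}\sup_{\mathcal M_s}\mathbb E\int_{\mathcal X}|\widehat q-q|,$$
where $W_1$ is the Wasserstein distance.

For $s\ge0$, define the resolution
$$\eta_s\equiv\big(NT^{3+d/2}\big)^{-1/(2s+4a+2)}.$$
The rates are
$$\rho_0\equiv N^{-1/\max(2,d)}+\min\{T^{-1/2},\eta_0\},\qquad \rho_s\equiv N^{-s/(2s+d)}+\min\{T^{-1/2},\eta_s\}^s\quad(s>0).$$
We call the panel *short* if $T\le N^\vartheta$ for a fixed $\vartheta<1/(s+2a-2-d/2)$.

### 3.1. Attainable rates

**THEOREM 2 (UPPER BOUND).** *For each $s\ge0$ and $\varepsilon>0$ there is a $C$ such that*
$$\mathcal R_s\le CN^\varepsilon\rho_s\qquad\text{for all }N,T\ge3.$$
*If $s>0$ and the panel is short, $N^\varepsilon$ can be replaced by $(\log N)^{7+d}$.*

The power of $T$ has a simple origin. Each of the three block averages in $\widehat A$ reduces a variance by a factor $T$. Selection keeps a fraction of about $T^{-d/2}$ of the sample, which removes the noise from everyone else while keeping nearly all individuals of the target type.

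### 3.2. Optimality

Assumption 2 bounds the ill-posedness from above. A lower bound needs one model in the class that is this ill posed.

**ASSUMPTION 3 (REFERENCE MODEL).** *There are densities $f_0(\cdot|x)$ with respect to a probability measure $\nu$, bounded away from zero and infinity, that satisfy Assumptions 1–2 on all of $\mathcal X$ with some constant. The map $x\mapsto f_0(\cdot|x)\in L^2(\nu)$ is Lipschitz. On each cube of side $r$ in $\mathcal X$, it is uniformly within $Cr^{a-d/2}$ of an $L^2(\nu)$-valued polynomial of degree below $\mu$.*

Section 4 verifies this for Laplace errors, and gives an example for every $d$ and every $a>1+d/2$.

**THEOREM 3 (LOWER BOUND).** *Let Assumption 3 hold, let $s\ge0$, and let $L$ be sufficiently large. For each $\varepsilon>0$ there is a $c$ such that*
$$\mathcal R_s\ge cN^{-\varepsilon}\rho_s\qquad\text{for all }N,T\ge3.$$
*If the panel is short, $\mathcal R_s\ge c\rho_s$.*

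For a mixing density, Theorems 2 and 3 give three regimes, up to factors $N^{\pm\varepsilon}$.

| Panel length | Minimax rate |
|---|---|
| $3\le T\le N^{1/(s+2a-2-d/2)}$ | $(NT^{3+d/2})^{-s/(2s+4a+2)}$ |
| $N^{1/(s+2a-2-d/2)}\le T\le N^{1/(s+d/2)}$ | $T^{-s/2}$ |
| $T\ge N^{1/(s+d/2)}$ | $N^{-s/(2s+d)}$ |

The Wasserstein risk has three analogous regimes, except that the middle one disappears when $d=1$ and $a\le7/4$. Under either loss, no fixed number of measurements gives a better exponent than three.

### 3.3. Known components

**THEOREM 4 (KNOWN COMPONENTS).** *Under the conditions of Theorem 3, suppose that the components are known to be $f_0$. For each $\varepsilon>0$, the minimax risk lies between $cN^{-\varepsilon}\rho_s^\circ$ and $CN^\varepsilon\rho_s^\circ$. Here $\rho_s^\circ$ is $\rho_s$ with $\eta_s$ replaced by*
$$\eta_s^\circ\equiv\big(NT^{1+d/2}\big)^{-1/(2s+2a+d)}.$$

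For fixed $T$ and $d=1$ these are the familiar deconvolution exponents. Not knowing the components thus replaces $2a+d$ by $4a+2$ when $T$ is fixed. It has no effect on the exponent once $T\ge N^{1/(s+a-1)}$.

## 4. Examples

We use an orthonormal basis of compactly supported $C^\mu$ wavelets with $\mu$ vanishing moments (Daubechies 1992). Suppose a function meets the definition of an $r$-bump for derivatives up to order $m\le\mu$. Counting supports and applying Taylor's theorem, the absolute values of its coefficients at level $i$ sum to at most
$$C\,2^{-id/2}(2^ir)^d\min\{1,(2^ir)^{-m}\}.\tag{4.1}$$
List the wavelets that meet a fixed bounded set by level. The $j$th one then has a level $i_j$ with $j^\kappa\le C2^{i_j}$.

*Example 1 (level-dependent transitory shocks).* Let $d=1$ and $h(y)=y$. Start the diffusion $dY=\sigma(Y)\,dW$ at $x$, and let $y$ be its value at an independent standard exponential time. The unknown function $\sigma$ is smooth, bounded, bounded away from zero, and has bounded derivatives. A constant $\sigma$ gives Laplace errors. Take for $\chi_1,\chi_2,\dots$ the wavelets that meet $[-3,3]$.

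The outcome has mean $x$ and exponential tails. Its density is the Green function of $1-\frac12\sigma^2\partial^2$, which on compact sets is bounded and Lipschitz in $x$. Assumption 1 follows. Dynkin's formula gives
$$\mathbb E\big[\phi(y)-\tfrac12\sigma(y)^2\phi''(y)\mid x\big]=\phi(x).$$
Applying (4.1) with $m=2$ to $r^2(\phi-\frac12\sigma^2\phi'')$ yields Assumption 2 with $a=2$.

For Assumption 3, take standard Laplace errors and $\nu=F_0$, so that $f_0(y|x)=e^{|y|-|y-x|}$. Linearize in $x$ on an interval of length $r$. The error is $O(r)$ for $y$ in that interval and $O(r^2)$ elsewhere, hence $O(r^{3/2})$ in $L^2(\nu)$.

The Wasserstein rate for this class is therefore $(NT^{7/2})^{-1/10}$ up to $T=N^{2/3}$. It is $T^{-1/2}$ from there to $T=N$, and $N^{-1/2}$ afterwards.

*Example 2 (any degree and dimension).* Let $\nu$ be the arcsine law on $[-1,1]$. For $j\ge1$ let $\chi_j(y)=\sqrt2\cos(j\arccos y)$, the Chebychev polynomials that BJR use. List the wavelets that meet $\mathcal X$ as $\Psi_{d+1},\Psi_{d+2},\dots$. For a small $c$, set $h=c^{-1}(\chi_1,\dots,\chi_d)'$ and
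$$f_0(y|x)=1+c\sum_{j=1}^dx_j\chi_j(y)+c\sum_{j>d}2^{-ai_j}\Psi_j(x)\chi_j(y).$$
At any $x$, level $i$ contributes $O(2^{-i(a-d/2)})$ to $f_0$ and $O(2^{-i(a-d/2-1)})$ to its gradient. So $f_0$ is Lipschitz and lies in $[1/2,3/2]$, and Assumption 1 holds.

Multiplying (4.1) by $2^{ai}(1+2^ir)$, with $m=\mu$, and summing over $i$ gives Assumption 2. On a cube of side $r$, replace the levels with $2^ir\le1$ by their Taylor polynomials and drop the others. The error is $O(r^{a-d/2})$, as Assumption 3 requires.

## Conclusion

We have found the minimax exponent for the mixing distribution at every panel length $T\ge3$, for unknown components that are Lipschitz in the type and complete of degree $a>1+d/2$. In short panels the rate improves much faster with $T$ than with $N$.

Several questions remain. Our tuning parameters use $a$, $s$, and $\kappa$, and we have not determined the logarithmic factors. The results exclude rougher components, with $a\le1+d/2$, and serially dependent measurements. We have also not treated estimation of the components themselves.

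## Appendix A. Analysis of the smoothed estimators

**THEOREM A.1.** *Let Assumptions 1–2 hold, with $\tau\ge\ell^2T^{-1/2}$ and $N^{-1/d}\le\eta\le\min(1,\tau)$. Then*
$$\mathbb E\int_{\mathcal Z}|\widehat q_\eta-k_\eta*Q|\le C\Big[\frac{\ell\,\tau^{3+d/2}}{\sqrt N\,\eta^{2a+1}}+\frac{\ell^2}{\sqrt{N\eta^d}}+\Big(\frac\eta\tau\Big)^M\Big].$$

*Proof.* Let $\pi=\pi(z)$ be the probability of being retained. Let $\mathbb E_z$ denote expectation given retention, and put $\theta\equiv\mathbb E_z[k_\eta(x-z)]$. Then
$$|\widehat q_\eta-k_\eta*Q|\le|\pi\theta-k_\eta*Q|+|\widehat\pi-\pi||\theta|+\widehat\pi|\widehat\theta-\theta|.\tag{A.1}$$

*Step 1: selection.* For $T\ge4$, Bernstein's inequality gives
$$\Pr\big(|\bar h^{(4)}-x|>\tau\mid x\big)\le Ce^{-c\min(T\tau^2,\,T\tau)}\le Ce^{-c\ell^2}.$$
Apart from this probability, types within $\tau$ of $z$ are retained and types beyond $3\tau$ are not. Using the $M$th moment of $k$, the first term of (A.1) integrates to at most $C(\eta/\tau)^M+Ce^{-c\ell^2}$. It vanishes if $T=3$.

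The second term has expectation at most $(\pi\theta^2/N)^{1/2}\le((k_\eta^2*Q)(z)/N)^{1/2}$. By Cauchy–Schwarz, this integrates to at most $C(N\eta^d)^{-1/2}$.

We also record that $\int_{\mathcal Z}\pi\le C\tau^d$, and hence
$$\int_{\mathcal Z}\sqrt\pi\le C\tau^{d/2}.\tag{A.2}$$
For $T=3$ this holds because $\tau$ is then bounded below.

In the third term, $|\widehat\theta-\theta|\le C\eta^{-d}$ always. The cases $\pi<1/N$ and $n<\lceil\ell^2\rceil$ therefore contribute at most $C\ell^2/(N\eta^d)$ in expectation. Exclude these cases and condition on the set of retained individuals, who are then i.i.d.

*Step 2: moments.* Since $\pi\ge1/N$ and $\tau\ge1/N$, Step 1 gives $\mathbb E_z|x-z|^6\le C\tau^6$. For $T=3$ this is immediate. Put
$$\beta_0\equiv1,\qquad \beta_j(x)\equiv\frac{b_j(x)-\mathbb E_z[b_j(x)]}{\tau}\quad(j\ge1).$$
Given the type $x$ of the first member of a triple, $u$, $v$, and $\bar h^{(3)}$ are independent with means $\beta(x)$, $\beta(x)$, and $x$. Thus $\widehat A$ estimates the leading part of the symmetric array
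$$A_z\equiv\mathbb E_z[D(x)\otimes\beta(x)\beta(x)'].$$

By Assumption 1, the conditional second moments of $u_j$, $v_j$, and $(\bar h^{(3)}-z)/\tau$ are at most $C(1+|x-z|^2/\tau^2)$. Each entry of $D(\bar h^{(3)})\otimes uv'$ therefore has second moment at most $C\tau^2$. Likewise, all entries of $A_z$ are bounded by $C\tau$.

Let $\delta\equiv\ell/\sqrt n$. Apply Chebyshev's inequality within groups, Hoeffding's inequality across groups, and a union bound over entries. Outside an event of probability $CJ^2e^{-\ell^2/8}$,
$$\text{every entry of }\widehat A-A_z\text{ is at most }C\tau\delta\text{ in absolute value}.\tag{A.3}$$
The exceptional event contributes at most $C/N$ to the risk.

*Step 3: the linear program.* If $g$ represents $\phi$, then
$$\phi=\mathbb E_z[\phi]\,\beta_0+\sum_{j\ge1}\tau g_j\beta_j.$$
Apply this to the coordinates of $\psi$ and stack the coefficients. We have $|\psi|\le1/\eta$ and $\eta^{a-d/2}\le\eta\le\tau$. By Lemma 1, the stacked sequence has $\ell^1$ norm at most $C\Gamma$, where
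$$\Gamma\equiv\tau\eta^{d/2-a-1}.$$
Its product with $A_z$ is $e_0\otimes\mathbb E_z[\beta]=e$, and its first coordinate is $\mathbb E_z[\psi_0]$.

The coefficients with $j>J$ have total mass at most $C\Gamma\eta^{-1}J^{-\kappa}\le C\Gamma/N$. Let $\gamma^*$ be the sequence truncated at $J$, and truncate $A_z$ in the same way. Then
$$\|A_z\gamma^*-e\|_\infty\le C\tau\delta\Gamma.$$
By (A.3), the objective in (2.1) is at most $C\tau\delta\Gamma$ at $\gamma^*$, and so also at $\widehat\gamma$. Using (A.3) once more,
$$\|\widehat\gamma\|_1\le C\Gamma,\qquad \|A_z\widehat\gamma-e\|_\infty\le C\tau\delta\Gamma.$$
Symmetry of $A_z$ now gives
$$|e'\widehat\gamma-e'\gamma^*|=\big|\gamma^{*\prime}(A_z\widehat\gamma-e)-\widehat\gamma'(A_z\gamma^*-e)\big|\le C\tau\delta\Gamma^2.$$

The same argument applies at the scales $i\eta$ for $i\le M^2$. Applying (1.1) to the distribution of retained types, we obtain
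$$\widehat\pi|\widehat\theta-\theta|\le C\widehat\pi\,\eta^{1-d}\tau\delta\Gamma^2\le C\ell\sqrt{\widehat\pi/N}\;\tau^3\eta^{-2a-1}.$$
The result follows from $\mathbb E\sqrt{\widehat\pi}\le\sqrt\pi$ and (A.2). □

**THEOREM A.2.** *Let Assumption 1 hold, with $T\ge M$ and $\eta\sqrt T\ge1$. Then*
$$\mathbb E\int_{\mathcal Z}|\widetilde q_\eta-k_\eta*Q|\le C\big[(N\eta^d)^{-1/2}+(\eta\sqrt T)^{-M}\big].$$

*Proof.* Given $x$ and $\bar h_0$, the mean of (2.2) is the Taylor polynomial of $k_\eta(\cdot-z)$ around $\bar h_0$, evaluated at $x$. By the integral form of the remainder, the integrated absolute bias is at most
$$C\|\nabla^Mk_\eta\|_{L^1}\,\mathbb E|\bar h_0-x|^M\le C(\eta\sqrt T)^{-M}.$$
The second moment of (2.2), integrated over $z$, is at most $C\sum_{m<M}\eta^{-d-2m}T^{-m}\le C\eta^{-d}$. Average over individuals and apply Cauchy–Schwarz. □

## Appendix B. Least favorable models

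Assumption 3 is maintained in this appendix. We use moment matching, as Heinrich and Kahn (2018) do for known components, together with a transformation of the components.

Fix an integer $m\ge\mu$. Let $\xi\ne0$ be smooth, supported inside the unit cube, and orthogonal to all polynomials of degree at most $2m$. A high derivative of a smooth bump will do. For small $\alpha\ge0$, put $w\equiv\sqrt{1+\alpha\xi}$.

**LEMMA B.1.** *There is an invertible linear operator $U$ on functions on the unit cube with the following properties.*

*(i) $UP=P$ for every polynomial $P$ of degree at most $m$.*

*(ii) $\int(U\phi_1)(U\phi_2)\,w^2=\int\phi_1\phi_2$.*

*(iii) $U^{\pm1}\phi=w^{\mp1}\phi+\int G_\pm(\cdot,x')\phi(x')\,dx'$. The kernels $G_\pm$ are smooth and supported in $\operatorname{supp}\xi\times\operatorname{supp}\xi$. They and each of their derivatives are $O(\alpha)$.*

*Proof.* Let $V_\alpha\equiv\{\xi P/(1+w):\deg P\le m\}$. Let $H_\alpha$ be the reflection of $L^2$ that equals $-1$ on $V_\alpha$ and $1$ on its orthogonal complement.

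The function $(w-1)P=\alpha\xi P/(1+w)$ lies in $V_\alpha$. The function $(w+1)P$ is orthogonal to $V_\alpha$ by the choice of $\xi$. Hence
$$H_\alpha P=H_\alpha\big[\tfrac12(w+1)P-\tfrac12(w-1)P\big]=wP,$$
and in particular $H_0P=P$.

Define $U\equiv w^{-1}H_\alpha H_0$. Properties (i) and (ii) follow. The functions $\xi x^\beta/(1+w)$, $|\beta|\le m$, are linearly independent and smooth in $(x,\alpha)$. So $H_\alpha H_0-\mathrm I$ and $H_0H_\alpha-\mathrm I$ have smooth kernels, with the stated support, that vanish at $\alpha=0$. This gives (iii). □

Let $q_0$ be a smooth density supported in $\mathcal X$ and equal to a constant $c_0>0$ on $[-1/2,1/2]^d$. For $\eta\le1/(4\sqrt d)$, place $K\asymp\eta^{-d}$ disjoint cubes of side $\eta$ in $[0,1/4]^d$.

For $\sigma\in\{0,1\}^K$, let $w_\sigma$ and $U_\sigma$ be the rescaled versions of $w$ and $U$ on each cube with $\sigma_i=1$. Elsewhere they are one and the identity. Define
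$$q_\sigma\equiv q_0w_\sigma^2,\qquad f_\sigma(y|\cdot)\equiv U_\sigma f_0(y|\cdot).$$

**LEMMA B.2.** *Let $L$ exceed a threshold that does not depend on $m$. There is an $\alpha_0>0$, depending on $m$, such that $(q_\sigma,f_\sigma)$ and $(q_\sigma,f_0)$ belong to $\mathcal M_s$ whenever $\alpha\le\alpha_0\eta^s$. The $f_\sigma$ are uniformly bounded away from zero and infinity, and uniformly Lipschitz as maps into $L^2(\nu)$.*

*Proof.* Every constant below that depends on $m$ multiplies $\alpha$, and so is absorbed by the choice of $\alpha_0$.

Since $\int\xi=0$, $q_\sigma$ is a density. For $s>0$, the perturbation adds $O(\alpha\eta^{-s})$ to its Hölder norm.

By (iii), $|f_\sigma-f_0|\le C\alpha$. This gives the bounds on $f_\sigma$ and the moment conditions. The operator $U_\sigma$ commutes with integration over $y$ and fixes affine functions. So $f_\sigma(\cdot|x)$ integrates to one and gives $h$ the mean $x$.

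On a cube with center $x_0$, we have $U_\sigma\phi-\phi=(U_\sigma-\mathrm I)(\phi-\phi(x_0))$. By (iii), $U_\sigma$ multiplies Lipschitz constants by at most $1+C\alpha$, for scalar and for Hilbert-valued functions. The new Fourier coefficients are $U_\sigma b_j$, so Assumption 1 holds.

A sequence represents an $r$-bump $\phi$ in the new model if it represents $U_\sigma^{-1}\phi$ in the reference model. There are two cases.

If $r\le\eta$, then $U_\sigma^{-1}\phi$ equals $w_\sigma\phi$ plus boundedly many $\sqrt d\eta$-bumps of weight $O(\alpha)$. The function $w_\sigma\phi$ is a bounded multiple of an $r$-bump. Since $\eta^{d/2-a}\le r^{d/2-a}$, the bound in Assumption 2 follows.

If $r>\eta$, subtract the Taylor polynomial of $\phi$ on each cube and use (i) and (iii). This writes $U_\sigma^{-1}\phi-\phi$ as a sum of at most $C(r/\eta)^d$ bumps of radius $\sqrt d\eta$, each of weight at most $C\alpha(\eta/r)^\mu$. Since $1+rj^\kappa\le(r/\eta)(1+\eta j^\kappa)$, their contribution to the sum in Assumption 2 is at most
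$$C\alpha(r/\eta)^{d-\mu+1}\eta^{d/2-a}\le C\alpha\,r^{d/2-a}.$$
The last step uses $\mu>a+d/2+1$. □

Let $p_\sigma$ be the density of one individual's $T$ measurements under $(q_\sigma,f_\sigma)$. Let $p_\sigma^\circ$ be that under $(q_\sigma,f_0)$.

**LEMMA B.3.** *Fix $\varepsilon\in(0,1/2]$, and take $j_0\equiv\lceil2a/\varepsilon\rceil+2$ and $m\equiv j_0\mu$. Suppose that $\alpha\le\alpha_0\eta^s$ and $\eta\sqrt T\le\eta^\varepsilon$. If $\sigma'$ is obtained from $\sigma$ by changing one zero to a one, then*
$$\int\frac{(p_{\sigma'}-p_\sigma)^2}{p_\sigma}\le C\alpha^2T^{3+d/2}\eta^{4a+2},\qquad \int\frac{(p^\circ_{\sigma'}-p^\circ_\sigma)^2}{p^\circ_\sigma}\le C\alpha^2T^{1+d/2}\eta^{2a+d}.$$

*Proof.* Let $x_0$ be the center of the cube that changes. Write $w$ and $U$ for their rescaled versions there. Integrals over $x$ run over this cube.

*Step 1: the denominator.* Let $B$ be the ball of radius $T^{-1/2}/4$ around $x_0$. Then $p_\sigma\ge c\int_Bf_\sigma(\cdot|x')^{\otimes T}dx'$. By Jensen's inequality,
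$$\int\frac{(p_{\sigma'}-p_\sigma)^2}{p_\sigma}\le CT^{d/2}\sup_{x'\in B}\int\frac{(p_{\sigma'}-p_\sigma)^2}{f_\sigma(\cdot|x')^{\otimes T}}.\tag{B.1}$$

Fix $x'\in B$ and put $f_*\equiv f_\sigma(\cdot|x')$. We work in the Hilbert space $L^2(d\nu/f_*)$ and its tensor powers. The norm of this space is equivalent to that of $L^2(\nu)$. In it, $f_*$ is a unit vector orthogonal to every function that integrates to zero. Set
$$v\equiv f_0(\cdot|x_0)-f_*,\qquad u(x)\equiv f_0(\cdot|x)-f_0(\cdot|x_0).$$
By Lemma B.2, $\|v\|\le CT^{-1/2}$, and $\|u\|\le C\eta$ on the cube.

On the cube, the two models have components $f_*+v+u$ and $f_*+v+Uu$. All of $v$, $u$, and $Uu$ are orthogonal to $f_*$. The last integral in (B.1) therefore equals
$$c_0^2\sum_{i=0}^T\binom Ti\Big\|\int(v+Uu)^{\otimes i}w^2-\int(v+u)^{\otimes i}\Big\|^2.\tag{B.2}$$

Define $\Lambda_j\equiv\int(Uu)^{\otimes j}w^2-\int u^{\otimes j}$. Suppose that, for some $\lambda$,
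$$\|\Lambda_j\|\le\lambda\,(C/\sqrt T)^j\quad\text{for all }j\ge0.\tag{B.3}$$
The $i$th norm in (B.2) is then at most $\sum_j\binom ij\|v\|^{i-j}\|\Lambda_j\|\le\lambda(C/\sqrt T)^i$. Hence (B.2) is at most $C\lambda^2\sum_iC^i/i!$, and (B.1) is at most $CT^{d/2}\lambda^2$.

*Step 2: the moments.* Lemma B.1(i)–(ii) gives $\Lambda_0=\Lambda_1=\Lambda_2=0$.

Consider $3\le j\le j_0$. By Assumption 3, $u=P+R$ on the cube, where $P$ is a polynomial of degree below $\mu$ and $\|R\|\le C\eta^{a-d/2}\le C\eta$. It follows that $\|P\|\le C\eta$. Moreover,
$$Uu=P+UR,\qquad \|UR-R\|\le C\alpha\eta^{a-d/2}.$$
Expand both tensor powers in $\Lambda_j$. A product of at most $j_0$ factors $P$ has degree at most $m$. So the terms with no factor $R$, or with exactly one, cancel by (i) and (ii). In each remaining term the two integrals differ by at most $C\alpha\eta^d\eta^{2a-d}\eta^{j-2}$. Therefore
$$T^{j/2}\|\Lambda_j\|\le C\alpha T^{j/2}\eta^{2a+j-2}\le C\alpha T^{3/2}\eta^{2a+1}.$$

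For $j>j_0$, use $\|Uu-u\|\le C\alpha\eta$ to obtain $\|\Lambda_j\|\le\alpha\eta^d(C\eta)^j$. Since $(\eta\sqrt T)^{j-3}\le\eta^{2a}$, this gives $T^{j/2}\|\Lambda_j\|\le C^j\alpha T^{3/2}\eta^{2a+1}$.

Thus (B.3) holds with $\lambda=\alpha T^{3/2}\eta^{2a+1}$, which proves the first bound.

*Step 3: known components.* Repeat the argument with $U$ replaced by the identity, so that $\Lambda_j=\int u^{\otimes j}(w^2-1)$ and $\Lambda_0=0$. For $1\le j\le j_0$ the purely polynomial term vanishes, leaving $\|\Lambda_j\|\le C\alpha\eta^{a+d/2+j-1}$. For $j>j_0$ we again have $\|\Lambda_j\|\le\alpha\eta^d(C\eta)^j$, and $(\eta\sqrt T)^{j-1}\le\eta^{2a}$. Hence (B.3) holds with $\lambda=\alpha T^{1/2}\eta^{a+d/2}$. □

## Appendix C. Proofs of theorems in the main text

Since $\varepsilon$ is arbitrary, it suffices to obtain factors $N^{\pm C_1\varepsilon}$ with $C_1$ independent of $\varepsilon$.

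**Proof of Theorem 2.** The minimax risks are bounded, so we may take $N$ large. Take $M\ge s$ as well. When $\widetilde q_r$ is used with $r\le1$, we have $T\ge N^{2\varepsilon}\ge M$.

Put $\zeta\equiv(NT^{3+d/2})^{-1/2}$ and $\omega\equiv2a+1$, so that $\zeta=\eta_s^{s+\omega}$. For $N^{-1/d}\le r\le1$, Theorems A.1 and A.2 give
$$\mathbb E\int_{\mathcal Z}|\overline q_r-k_r*Q|\le CN^{(7+d)\varepsilon}\Big[(Nr^d)^{-1/2}+\zeta r^{-\omega}\,1\{r<N^\varepsilon T^{-1/2}\}\Big].\tag{C.1}$$
Choose
$$\eta\equiv\max\big\{N^{-1/(2s+d)},\ \min(N^\varepsilon T^{-1/2},\eta_s)\big\}.\tag{C.2}$$
If the indicator in (C.1) equals one for some $r\ge\eta$, then $\eta\ge\eta_s$.

Let $s>0$. The bias satisfies $|k_\eta*q-q|\le C\eta^s$. At $r=\eta$, both terms in the bracket of (C.1) are at most $\eta^s$. This proves the first claim for densities.

Let $s=0$, and let $\phi_1$ be a $1$-Lipschitz function on $\mathbb R^d$ bounded by $\sqrt d$. Such functions suffice to compute $W_1$ on $\mathcal X$. Define $\phi_{i+1}\equiv\phi_i-k_{r_i}*\phi_i$ for $i\le M$. These functions have bounded Lipschitz constants, so $\|\phi_{i+1}\|_\infty\le Cr_i$. Moreover,
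$$\phi_1=\sum_{i=1}^Mk_{r_i}*\phi_i+\phi_{M+1}.$$
For any probability measure $Q'$ on $\mathcal X$, the integral of $|k_{r_i}*Q'|$ outside $\mathcal Z$ is at most $Cr_i^M\le C\eta$. Consequently,
$$W_1(\widehat Q,Q)\le C\eta+C\sum_{i=1}^Mr_{i-1}\int_{\mathcal Z}|k_{r_i}*(\widehat Q-Q)|.$$
The sum is at most twice the criterion (2.3) evaluated at $Q$. Now apply (C.1) and $r_{i-1}\le N^\varepsilon r_i$. For $\eta\le r\le1$ we have $r(Nr^d)^{-1/2}\le N^{-1/\max(2,d)}$. Also, $\zeta r^{1-\omega}\le\eta$ whenever the indicator equals one. This proves the claim for $W_1$.

In a short panel,
$$(\eta_s\sqrt T)^{2s+4a+2}=T^{s+2a-2-d/2}/N\le N^{-c},$$
while $\eta_s\ge N^{-C}$. So, for some fixed $\varepsilon'\in(0,1/2]$,
$$\eta_s\sqrt T\le\eta_s^{\varepsilon'}.\tag{C.3}$$
Since $4a+2-d>6+d$, we also have $N\eta_s^{2s+d}\ge(T\eta_s^2)^{-3-d/2}\ge1$. For $s>0$, apply Theorem A.1 with $\eta=\eta_s$, $\tau=\ell^2T^{-1/2}$, and $M\ge s/\varepsilon'$. Each term is at most $C\ell^{7+d}\eta_s^s$. □

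**Proof of Theorem 3.** We use Assouad's lemma (Tsybakov 2009, Theorem 2.12) in the following form. Suppose that parameters indexed by $\{0,1\}^K$ are separated, in a metric, by at least $\Delta$ times their Hamming distance. Suppose also that each pair of neighboring models has chi-squared divergence at most $1/N$, in one of the two orders. Then the maximal risk from $N$ observations is at least $cK\Delta$.

For the densities $q_\sigma$ under $L^1$ loss, we can take $\Delta=c\alpha\eta^d$. Under $W_1$ we can take $\Delta=c\alpha\eta^{d+1}$. To see this, use the Lipschitz test function that equals $\pm c\eta$ times the rescaled $\xi$ on each cube where two indices differ. When the divergence condition holds, the risk is therefore at least $c\alpha$ under $L^1$ and at least $c\alpha\eta$ under $W_1$.

First use the models $(q_\sigma,f_0)$. Their data are a fixed randomization of the types, so neighbors have divergence at most $C\alpha^2\eta^d$. Taking $\eta\asymp N^{-1/(2s+d)}$ and $\alpha=c\eta^s$ gives
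$$\mathcal R_s\ge cN^{-s/(2s+d)}\quad(s>0),\qquad \mathcal R_0\ge cN^{-1/d}.$$
Taking $\eta$ fixed and $\alpha=cN^{-1/2}$ gives $\mathcal R_0\ge cN^{-1/2}$. These bounds account for the first term of $\rho_s$, which dominates when $T>N^2$.

Next use the models $(q_\sigma,f_\sigma)$, with
$$\eta\equiv\frac1{4\sqrt d}\min\big\{\eta_s,\ T^{-1/(2-2\varepsilon)}\big\},\qquad \alpha\equiv c\,\eta^s.$$
Lemmas B.2 and B.3 apply. For a small enough $c$, the divergence between neighbors is at most $1/N$. Hence $\mathcal R_s\ge c\eta^s$ for $s>0$, and $\mathcal R_0\ge c\eta$.

If $T\le N^2$, then $T^{-1/(2-2\varepsilon)}\ge N^{-2\varepsilon}T^{-1/2}$, which proves the first claim. In a short panel, take $\varepsilon=\varepsilon'$ from (C.3). The minimum is then $\eta_s$, and no factor is lost. □

**Proof of Theorem 4.** For the lower bound, repeat the last proof using only the models $(q_\sigma,f_0)$. Use the second inequality of Lemma B.3, and put $\eta_s^\circ$ in place of $\eta_s$.

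For the upper bound, Lemma 1 and the expansion behind (1.1) give a known sequence $g$ that represents $k_\eta(\cdot-z)$, with $\|g\|_1\le C\eta^{-a-d/2}$. Replace $\widehat q_\eta(z)$ by
$$\frac1N\sum_{i\text{ retained}}\ \sum_jg_j\bar\chi^{(1)}_{j,i}.$$
In the notation of Theorem A.1, this has mean $\pi\theta$ and variance at most
$$N^{-1}\big[(k_\eta^2*Q)(z)+C\pi T^{-1}\eta^{-2a-d}\big].$$
Step 1 of that proof then yields (C.1) with $\zeta=(NT^{1+d/2})^{-1/2}$ and $\omega=a+d/2$. The rest of the argument for the first claim of Theorem 2 applies with $\eta_s^\circ$ in place of $\eta_s$. □
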